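# Estimated Gradient Descent Rarely Stops at a Saddle Point: Sharp Curvature Guarantees from a First-order Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods with second-order guarantees treat a small gradient as a possible saddle point and then work to escape from it. This paper asks what happens if the algorithm simply stops there. We study gradient descent with the Gaussian smoothing estimator, with any number of samples per step and no perturbation, stopped once the gradient norm is of order $\epsilon$. With exact gradients, the Hessian at the stopping point can have an eigenvalue $-1/\mathrm{polylog}(1/\epsilon)$. With estimated gradients and any non-stationary initial point, we show that the smallest eigenvalue is at least $-\widetilde O(\epsilon^{2/11})$, at any fixed confidence level. More generally, the $k$-th smallest eigenvalue is at least $-\widetilde O(\epsilon^{2k/(5k+6)})$. Each of these exponents is sharp.

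## I. Introduction

When a function $f:\mathbb R^d\to\mathbb R$ is available only through its values, a standard way to minimize it is estimated gradient descent:

$$x_{t+1}=x_t-\eta\hat\nabla f(x_t),\qquad \hat\nabla f(x)=\frac1m\sum_{i=1}^m\frac{f(x+vu_i)-f(x)}{v}\,u_i,\qquad u_i\sim\mathcal N(0,I_d).\tag{1}$$

This method finds a point with gradient norm at most $\epsilon$ in $O(d/\epsilon^2)$ queries [2]. Such a point might be a saddle. Bai, Agarwal and Aggarwal [1] therefore add a second stage. When the estimated gradient becomes small, they perturb the iterate and watch whether the function value drops. They treat the estimation error as adversarial, and close by asking whether this error could replace the perturbation.

Both the second stage and that question concern leaving a saddle point. There is a prior question about arriving at one: *when the gradient first becomes small, how negative can the curvature be?*

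For exact gradient descent, almost nothing can be said (Remark 1). For (1), we show that the first-order test is already a second-order certificate. Suppose $f$ has a $\rho$-Lipschitz Hessian and initial gap at most $\Delta$. The worst-case probability of stopping, away from the initial point, with $k$ Hessian eigenvalues below $-\gamma$ is governed by

$$\frac{\rho^2\Delta}{\gamma^3}\,\kappa^k,\qquad\text{where}\qquad \kappa=\sqrt{\frac m\eta}\;\frac{\rho\,\epsilon}{\gamma^{5/2}}.\tag{2}$$

We prove an upper bound of this form, up to logarithms, and construct functions on which the event is nearly certain once (2) is slightly large. Setting (2) equal to a constant gives $\gamma\approx\epsilon^{2k/(5k+6)}$. The exponents are $2/11,\,1/4,\,2/7,\dots$, and they increase to $2/5$. Critical points may be degenerate and need not be isolated.

The idea is as follows. In every direction, the estimator injects variance of about $\eta/m$ times the decrease in $f$. A saddle with curvature $-\gamma$ is nearly quadratic within distance $\gamma/\rho$. Crossing this distance before being expelled lowers $f$ by about $\gamma^3/\rho^2$ or more. The approach thus spreads the iterate over a width $\sqrt{\eta/m}\,\gamma^{3/2}/\rho$ in each unstable direction. A small gradient requires landing in a window of width $\epsilon/\gamma$, and the ratio of the two widths is $\kappa$. The gap $\Delta$ pays for only about $\rho^2\Delta/\gamma^3$ approaches.

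The difficulty is that the noise depends on the trajectory, and the window can be far narrower than the error of the quadratic approximation. We handle this by comparing two trajectories that both stop. Their difference solves a boundary value problem whose errors are proportional to the difference itself.

## II. Related Work

**Model-Based Non-Convex Optimization:** Randomly initialized gradient descent almost never converges to a strict saddle [4], but a chain of saddles can delay it exponentially [5]. Perturbed gradient descent reaches a point with gradient norm $\epsilon$ and curvature at least $-\sqrt{\rho\epsilon}$ in $\widetilde O(\epsilon^{-2})$ steps [3]. The randomized trust-region method of [6] needs no separate saddle test, but uses Hessian-vector products and assumes uniformly non-degenerate critical points. Almost sure non-convergence to saddles is known for persistent noise [7] and, more recently, for noise that can vanish [8], [9].

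**Model-Free Non-Convex Optimization:** The query complexity in [1] was improved to $\widetilde O(d/\epsilon^2)$ in [10] and to $\widetilde O(d/\epsilon^{7/4})$ in [11]. The closest work is that of Ren, Tang and Li [12], who obtain $\widetilde O(d/\epsilon^{5/2})$ with small Gaussian batches and an isotropic perturbation at every step. On quadratic forms, the recursion (1) with exact directional derivatives is essentially the positive semidefiniteness tester of [13].

The algorithms with complexity guarantees above reach the stronger tolerance $\sqrt{\rho\epsilon}$, or a local minimizer, by continuing past points of small gradient. We do not improve their complexity for that task. To our knowledge, no curvature guarantee was previously known at the first point of small gradient.

**Related Techniques:** Lemma 5 adapts the coupling argument of [3]. The forward and backward solution in Lemma 6 is the Lyapunov–Perron method, which [8] uses for asymptotic avoidance. Our lower bound shares the idea of a chain of saddles with [5]. Power laws for rare close approaches are known for stochastic flows [14], and for rare transitions near saddles under small additive noise [15]. Those results concern a fixed system, whereas ours are uniform over a function class.

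## III. Problem Formulation and Assumptions

### A. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_d$. We write $g_t=\nabla f(x_t)$. An integer $1\le k\le d$ is fixed throughout. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $k$ and may change between lines. The notation $\widetilde O$ hides logarithmic factors.

### B. Definitions

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. It is an *$(\epsilon,\gamma,k)$-saddle* if also $\lambda_k(\nabla^2f(x))\le-\gamma$.

### C. Problem Formulation

**Assumption 1.** The gradient of $f$ is $l$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

We want the probability that (1), stopped by a first-order test, returns an $(\epsilon,\gamma,k)$-saddle. A saddle at $x_0$ would be returned immediately, so we count only saddles at distance at least $\gamma/\rho$ from $x_0$. This excludes nothing when $\|\nabla f(x_0)\|>\epsilon+l\gamma/\rho$.

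## IV. Proposed Algorithm

Let $m\ge1$ and $\delta\in(0,1)$, and put

$$\Pi=\frac{dm}{\delta\,\eta l}\Big(2+\frac{l\Delta}{\epsilon^2}+\frac{l^2}{\rho\epsilon}\Big).$$

We choose a positive integer $\chi$, the step size and the smoothing parameter so that

$$\chi\ge C_0\log\Pi,\qquad \eta l\,(1+d/m)\le\chi^{-16},\qquad 0<v\le e^{-\chi}\epsilon/l,\tag{3}$$

where $C_0$ is a sufficiently large constant depending on $k$. The *standard choice* takes equality in the second condition and $\chi$ logarithmic in the other parameters. Powers of $\chi$ have not been optimized.

A probability is *negligible* if it is at most $\Pi^Ce^{-c\chi}$, with $C,c$ independent of $C_0$. Square roots of negligible probabilities are negligible, and so are sums of $(\Pi\chi)^C$ of them. We take $C_0$ large enough that the negligible terms in each theorem add up to at most $\delta/2$.

### A. Estimation of the Gradient

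The estimator is close in law to one with an explicit Gaussian part. Let $ms$ be chi-squared with $m$ degrees of freedom, and let $\zeta\sim\mathcal N(0,I_d)$ be independent of $s$. Define

$$\Sigma(g)=\|g\|I-\frac{gg^\top}{\|g\|},\quad \Sigma(0)=0,\qquad \Xi(g)=(s-1)g+\sqrt{s/m}\;\Sigma(g)\zeta .$$

Then $\mathbb E\,\Xi(g)=0$. Differentiation shows that $\Sigma$ is $4$-Lipschitz, so

$$\|\Xi(g)-\Xi(g')\|\le U\|g-g'\|,\qquad U=1+s+4\sqrt{s/m}\,\|\zeta\|.\tag{4}$$

Gaussian moment bounds give $\|U\|_{L^p}\le Cp\sqrt{1+d/m}$ for $p\ge2$. Set $q=\chi^3\sqrt{1+d/m}$. The events $U>q$, $s>\chi$ and $\|\zeta\|^2>d\chi$ are negligible, and (3) gives

$$q\sqrt{\eta l}\le\chi^{-5},\qquad q\,\eta l\le\chi^{-10}.\tag{5}$$

**Lemma 1.** *Let $g=\nabla f(x)$. The vector $\frac1m\sum_iu_iu_i^\top g$ has the law of $g+\Xi(g)$. If $\|g\|\ge\epsilon/4$, its total variation distance from $\hat\nabla f(x)$ is negligible.*

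*Proof.* For the first claim, condition on the components of the $u_i$ along $g$, and let $s$ be their mean square. The component of the sum along $g$ is $sg$. The rest is an isotropic Gaussian on $g^\perp$ with variance $s\|g\|^2/m$.

For the second claim it suffices to treat one sample. Write $u=e^w\hat u$ with $\|\hat u\|=1$. Then $w$ is independent of $\hat u$ and has density $\pi(w)\propto\exp(dw-e^{2w}/2)$. Let $a=g^\top\hat u$. Outside a negligible event, $|a|\ge e^{-\chi/5}\|g\|$ and $e^w\le\sqrt{d\chi}$. Fix such a $\hat u$, and on this range of $w$ put

$$\varphi(t)=\frac{f(x+vt\hat u)-f(x)}{va},\qquad\Phi(w)=\tfrac12\log\big(e^w\varphi(e^w)\big).$$

The finite-difference sample equals $ae^{2\Phi(w)}\hat u$, while $uu^\top g=ae^{2w}\hat u$.

Smoothness gives $|\varphi'-1|\le\beta:=4\sqrt{d\chi}\,e^{-4\chi/5}$. Hence $|\Phi(w)-w|\le\beta$ and $|\Phi'-1|\le2\beta$. So $\Phi$ is increasing and

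$$\pi(\Phi(w))\Phi'(w)\ge(1-C\beta d\chi)\,\pi(w).$$

By a change of variables, the two laws share mass at least $\int\min\{\pi(\Phi)\Phi',\pi\}\,dw$, taken over this range. This is $1$ up to a negligible amount. ∎

### B. Estimated Gradient Descent Algorithm

The algorithm is (1) with a stopping test, which uses $\chi$ extra samples to estimate the gradient norm.

> **Algorithm 1.** For $t=0,1,\dots$:
>
> 1. Draw $u_1,\dots,u_{m+\chi}\sim\mathcal N(0,I_d)$ and compute $D_i=(f(x_t+vu_i)-f(x_t))/v$.
> 2. If $\frac1\chi\sum_{i>m}D_i^2\le\epsilon^2/4$, return $\hat x=x_t$.
> 3. Set $x_{t+1}=x_t-\frac\eta m\sum_{i\le m}D_iu_i$.

We analyze it through the Markov chain

$$x_{t+1}=x_t-\eta g_t-\eta\,\Xi_t(g_t),\tag{6}$$

where $\Xi_t$ and $U_t$ are built from independent copies $(s_t,\zeta_t)$ of $(s,\zeta)$. Let $\mathcal F_t$ be generated by the copies with index below $t$. Let $\tau_0$ be the first time that $\|g_t\|\le\epsilon/4$, and let $T=\chi\lceil64\Delta/(\eta\epsilon^2)\rceil$.

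**Lemma 2.** *The chain satisfies $\mathbb E\sum_{t\ge0}\eta\|g_t\|^2\le2\Delta$. It can be coupled with Algorithm 1 so that, outside a negligible event, $\tau_0\le T$ and the output is an $\epsilon$-stationary point $x_t$ with $t\le\tau_0$.*

*Proof.* We have $\mathbb E\|g+\Xi(g)\|^2=(1+\frac{d+1}m)\|g\|^2$. By smoothness, each step lowers $f$ by at least $\frac\eta2\|g_t\|^2$ in conditional expectation. This proves the first claim. It also shows that $\mathbb P(\tau_0>T/\chi)\le1/2$ from any start with value at most $f(x_0)$. Moreover,

$$f(x_{t+1})-f(x_t)\le-\eta s_t\|g_t\|^2\Big(1-\frac{\eta l}2\big(s_t+\|\zeta_t\|^2/m\big)\Big),$$

so an increase of $f$ before time $T$ is negligible. The Markov property now shows that $\tau_0>T$ is negligible.

Lemma 1 couples the updates until time $\min\{\tau_0,T\}$. Outside a negligible event, in every test, $|D_i-g_t^\top u_i|\le\epsilon/20$ and the root mean square of the $g_t^\top u_i$ lies in $[0.6\|g_t\|,1.6\|g_t\|]$. The test then accepts if $\|g_t\|\le\epsilon/4$ and rejects if $\|g_t\|>\epsilon$. ∎

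## V. Guarantees for the Proposed Algorithm

Recall $\kappa$ from (2).

**Theorem 1.** *Let Assumption 1 and (3) hold, and let $\gamma>0$. With probability at least*

$$1-\delta-\chi^{9k+13}\Big(1+\frac{\rho^2\Delta}{\gamma^3}\Big)\kappa^k,$$

*Algorithm 1 stops within $T$ iterations at an $\epsilon$-stationary point $\hat x$ satisfying*

$$\lambda_k(\nabla^2f(\hat x))>-\gamma\qquad\text{or}\qquad\|\hat x-x_0\|<\gamma/\rho .$$

*For the standard choice, this takes $\widetilde O\big(m+(d+m)l\Delta/\epsilon^2\big)$ function queries.*

**Theorem 2.** *Let $d>k$ and $\theta\in(0,1]$, and let (3) hold. There are $c_\theta,C_\theta>0$, depending only on $k$ and $\theta$, with the following property. Suppose*

$$\gamma\le c_\theta l,\qquad\kappa\le1,\qquad\frac{\rho^2\Delta}{\gamma^3}\,\kappa^k\ge C_\theta\Big(\frac{\gamma^2}{\rho\epsilon}\Big)^{\theta}\log\frac2\delta.\tag{7}$$

*Then there is an $f$ satisfying Assumption 1 on which Algorithm 1 returns an $(\epsilon,\gamma,k)$-saddle with probability at least $1-\delta$. All $\epsilon$-stationary points of this $f$ are at distance at least $\max\{\gamma/\rho,\;c_\theta\rho\Delta/\gamma^2\}$ from $x_0$.*

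**Corollary 1.** *Fix $d>k$ and $m,l,\rho,\Delta,\delta$, and fix $r_0>0$. Use the standard choice and let $\epsilon\to0$. Consider the functions satisfying Assumption 1 that have no $\epsilon$-stationary point within distance $r_0$ of $x_0$. For each of them, with probability at least $1-2\delta$,*

$$\lambda_k(\nabla^2f(\hat x))\ge-\widetilde O\big(\epsilon^{2k/(5k+6)}\big).$$

*For every $a>2k/(5k+6)$ and all small $\epsilon$, one of them has $\lambda_k(\nabla^2f(\hat x))\le-\epsilon^a$ with probability at least $1-\delta$.*

*Proof.* Up to logarithms, (2) equals $\epsilon^k\gamma^{-(5k+6)/2}$, so Theorem 1 gives the first claim. For the second we may assume $a<2/5$. Then $\gamma=\epsilon^a$ satisfies (7) for small $\theta$ and $\epsilon$. ∎

A fixed $f$ with $\nabla f(x_0)\neq0$ meets the distance condition for small $r_0$ and $\epsilon$. For $k=1$ and small $\epsilon$, the bound with all parameters displayed is

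$$\lambda_1(\nabla^2f(\hat x))\ge-\widetilde O\Big(\big(\rho^3\Delta\sqrt{l(d+m)}\;\epsilon/\delta\big)^{2/11}\Big).$$

The certificate thus weakens as the estimator becomes more accurate.

### A. Key Lemmas

Define a time scale, a length scale and a ratio by

$$n=\Big\lceil\frac{20\chi}{\eta\gamma}\Big\rceil,\qquad S=\eta n,\qquad R=\frac\gamma{\rho\chi^5},\qquad r=\frac{\chi^2\sqrt{mn}\,S\epsilon}R .$$

If $\gamma>l$, Theorem 1 follows from Lemma 2. Otherwise $S\le21\chi/\gamma$ and $r\le\chi^9\kappa$, so the theorem is trivial when $r>1$. In Sections V-A and V-B and Appendices B–D we therefore assume $\gamma\le l$ and $r\le1$. Since $n\ge\chi^{16}$, this gives

$$\rho RS\le21\chi^{-4},\qquad S\epsilon\le\chi^{-10}R,\qquad\epsilon\le\chi^{-10}\gamma R.\tag{8}$$

In particular $\rho\epsilon\le\gamma^2$. Each of $l/\gamma$, $lR/\epsilon$, $\rho^2\Delta/\gamma^3$, $n/\chi$ and $T/\chi$ is then at most $\Pi^C$.

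The first lemma is a concentration bound.

**Lemma 3.** *Let $Y_t$, $0\le t<N\le e^\chi$, be Euclidean martingale differences with $\|Y_t\|\le U_ta_t$, where $a_t$ is $\mathcal F_t$-measurable. Let $A=(\sum a_t^2)^{1/2}$ and fix $b>0$. Outside a negligible event, $A\le e^{\chi^2}b$ implies $\|\sum Y_t\|\le q\max\{A,b\}$.*

*Proof.* See Appendix A. ∎

The next lemma compares a noisy recursion with its linear part.

**Lemma 4.** *Fix a symmetric $H$ with $\|H\|\le l$, and let $M=I-\eta H$. Fix $\alpha>0$, $\mu\in[0,l]$, and $N$ with $1/l\le\eta N\le S$ and $\mu\eta N\le11\chi$. Let $\omega=1+\eta\mu$, and fix matrices $B_t$ with $\|B_t\|\le\omega^{-t}$. Suppose*

$$w_{t+1}=w_t-\eta h_t-\eta\xi_t+p_t,\tag{9}$$

*where $w_t,h_t$ are $\mathcal F_t$-measurable and the $\xi_t$ are martingale differences with $\|\xi_t\|\le U_t\|h_t\|$. Put*

$$V=\max_{t\le N}\omega^{-t}\|w_t\|+\sum_{t<N}\omega^{-t}\|p_t\|.$$

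*Outside a negligible event, the conditions*

$$\|h_t-Hw_t\|\le\rho R\|w_t\|+\alpha\quad(t\le N),\qquad lV\le e^{10\chi}\alpha\tag{10}$$

*imply*

$$\Big\|\sum_{t<N}B_t(w_{t+1}-Mw_t-p_t)\Big\|\le C\chi^{-4}V+2\eta N\alpha .$$

*Proof.* See Appendix B. ∎

In the remaining two lemmas, the chain starts from an arbitrary point $\tilde x$. We write $H=\nabla^2f(\tilde x)$ and $\Lambda=-\lambda_1(H)$. The first says that the chain does not linger under negative curvature.

**Lemma 5.** *Suppose $\|\nabla f(\tilde x)\|\ge\epsilon/4$ and $\Lambda\ge\gamma/2$. The event that $\|x_t-\tilde x\|\le R$ for all $t\le\lceil10\chi/(\eta\Lambda)\rceil+1$ is negligible.*

*Proof.* See Appendix C. ∎

The second is the main estimate: a chain that is still moving is unlikely to come to rest. Define

$$\operatorname{len}(a,b)=\eta\sum_{a\le t<b}\|g_t\|,\qquad R_1=\frac R{200\chi}.$$

**Lemma 6.** *Suppose $\lambda_k(H)\le-\gamma/2$. Let $\tau$ be the first entrance time of a Borel set of $\epsilon$-stationary points. Let $\mathcal A$ be the event that*

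1. *$\tau\le n$, $\operatorname{len}(0,\tau)\le R$, and $\|x_t-\tilde x\|\le R$ for all $t\le\tau$;*
2. *$\operatorname{len}(0,t)\ge R_1$ for some $t\le\min\{\tau,2/(\eta\Lambda)\}$.*

*Then $\mathbb P(\mathcal A)$ is at most $r^k$ plus a negligible term.*

*Proof.* See Appendix D. ∎

### B. Proof of Theorem 1

Let $\tau$ be the first time that the chain is at an $(\epsilon,\gamma,k)$-saddle at distance at least $\gamma/\rho$ from $x_0$. By Lemma 2, it suffices to bound the probability that $\tau\le\min\{\tau_0,T\}$. Suppose this occurs. After removing a negligible event, we may also assume the following up to time $T$:

- Every $U_t$ is at most $q$.
- The implication in Lemma 3, with $b=\epsilon$, holds for the sum of the $\Xi_t(g_t)$ over each interval.
- The event of Lemma 5 does not occur from any iterate satisfying its hypotheses.

**Step 1: the final approach has length of order $R$.** Let $a'$ be the last time before $\tau$ with $\|x_{a'}-x_\tau\|>R/4$. It exists because $\gamma/\rho>R$. The step taken at time $a'$ has norm at most $2\eta q(\epsilon+l\|x_{a'}-x_\tau\|)$. By (5) and (8), $\|x_{a'}-x_\tau\|\le R/2$. On $[a',\tau]$, the iterates are therefore within $R$ of one another, and $\|g_t\|\le lR$.

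If $\operatorname{len}(a',\tau)<R/8$, then $\eta^2\sum\|g_t\|^2\le\eta lR^2$ on this interval, and Lemma 3 gives

$$\|x_{a'}-x_\tau\|\le R/8+q\sqrt{\eta l}\,R+\eta q\epsilon<R/4 .$$

This is a contradiction, so $\operatorname{len}(a',\tau)\ge R/8$. Each step adds at most $\eta lR\le\chi^{-16}R$ to the length. Hence some $a\in[a',\tau)$ has $R/8\le\operatorname{len}(a,\tau)\le R$.

**Step 2: part of the approach is fast.** The Hessians on $[a,\tau]$ differ by at most $\gamma\chi^{-5}$. They all have $\lambda_k\le-\gamma/2$, and their values of $-\lambda_1$ agree within a factor of $2$. Let $\Lambda_a$ be the value at time $a$. Since $a<\tau_0$, Lemma 5 gives $\tau-a\le\lceil10\chi/(\eta\Lambda_a)\rceil\le n$.

Divide $[a,\tau)$ into at most $12\chi$ intervals of at most $1/(\eta\Lambda_a)$ steps each. One of them has $\operatorname{len}\ge R/(96\chi)$. Split it into $[b_0,b_1)$ and $[b_1,b_2)$, each with $\operatorname{len}\ge R_1$. By the Cauchy–Schwarz inequality,

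$$\eta\sum_{b_0\le t<b_1}\|g_t\|^2\ge\Lambda_aR_1^2\ge f_{\rm thres}:=\gamma R_1^2/2 .$$

**Step 3: there are few fast approaches.** For $j\ge1$, define the stopping time

$$\nu_j=\min\Big\{t:\ \eta\sum_{i<t}\|g_i\|^2\ge jf_{\rm thres}\Big\}.$$

By Step 2, some $\nu_j$ lies in $(b_0,b_1]$. The chain restarted at this $\nu_j$ satisfies the hypothesis of Lemma 6 and realizes the event $\mathcal A$. Its second condition holds at time $b_2-\nu_j$. By Lemma 2,

$$\sum_{j\ge1}\mathbb P(\nu_j<\infty)\le\frac{2\Delta}{f_{\rm thres}}\le\chi^{13}\frac{\rho^2\Delta}{\gamma^3}.$$

The strong Markov property and Lemma 6 now bound the probability in question by $\chi^{13}(\rho^2\Delta/\gamma^3)\,r^k$ plus a negligible term. Substituting $r\le\chi^9\kappa$ gives the stated bound. Each iteration uses $m+\chi+1$ queries, which gives the query count. ∎

### C. Proof of Theorem 2

In this subsection and Appendix E, constants may also depend on $\theta$. The function is a sloping valley with a row of obstacles. Each obstacle has a saddle in front of it, and the valley recenters the iterate between obstacles. Put

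$$h=\eta\gamma,\qquad\sigma=\sqrt{h/m},\qquad\bar\epsilon=\rho\epsilon/\gamma^2=\kappa\sigma,\qquad\beta=\frac\theta{4k},\qquad D=300+4\log(1/\sigma).$$

Since $\bar\epsilon\le\sigma\le\sqrt h\le\sqrt{c_\theta}$, we may assume that $h$, $\sigma$ and $\bar\epsilon$ are as small as needed.

**The function.** Let $\Theta\ge12/\beta$ be the constant chosen in Appendix E. Fix smooth functions with the following properties.

- $A:\mathbb R\to[0,1]$ equals $1$ on $[-3,3]$, vanishes outside $[-100,100]$, and has $|A'|\le1/18$.
- $B\ge0$ vanishes outside $[-2,2]$, has $B'(z)<1$ for $z<0$, and has $B'(z)=1+\Theta z$ for $|z|\le1/(2\Theta)$.
- $\psi_1(t)=-t$ on $[0,4]$, $\psi_1=0$ on $[9,\infty)$, and $|\psi_1|\le9$.
- $\psi_2$ is non-increasing, equals $1$ on $[0,1]$, and vanishes on $[4,\infty)$.

For an integer $J\ge1$, let $\phi(z)=-z$ up to $z=(2J+1)D$. Over the next unit interval, let $\phi$ level off to a constant through a fixed smooth convex profile. For $z\in\mathbb R$ and $y\in\mathbb R^k$, set

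$$F(z,y)=\phi(z)+\tfrac12\|y\|^2+\sum_{j=J+1}^{2J}\Big[A(z-jD)\,\psi_1(\|y\|^2)+B(z-jD)\,\psi_2(\|y\|^2)\Big].$$

The function does not depend on the other $d-k-1$ coordinates. The obstacles have disjoint supports. So there is a constant $K\ge1$, independent of $J$ and $D$, that bounds the second and third derivatives of $F$ and satisfies $\|\nabla F\|\le K+\|y\|$. Also $F(0)-\inf F\le4JD$. Take

$$x_0=0,\qquad R_0=\frac{K\gamma}\rho,\qquad f(x)=\gamma R_0^2\,F(x/R_0),\qquad J=\Big\lfloor\frac{\rho^2\Delta}{4K^2D\gamma^3}\Big\rfloor .$$

Since $D\le C\bar\epsilon^{-k\beta}$, condition (7) ensures $J\ge1$. Assumption 1 holds if $c_\theta\le1/K$. The rescaled chain $X_t=x_t/R_0$ is the chain (6) for $F$ with step size $h$, and the threshold $\epsilon$ becomes $\bar\epsilon/K$.

**Its stationary points.** Suppose $z\le(2J+1)D$ and $\|\nabla F\|\le\bar\epsilon$. Where the terms $B'\psi_2$ vanish, $\partial_zF\le-1/2$. Hence $|z-jD|\le2$ for some obstacle $j$, and $\|y\|\le2$. There $\nabla_yF=(-1+2B\psi_2')y$, which forces $\|y\|\le\bar\epsilon$ and so $\nabla^2_{yy}F=-I_k$.

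Thus every $\epsilon$-stationary point of $f$ before the end of the slope is an $(\epsilon,\gamma,k)$-saddle. All $\epsilon$-stationary points are at distance at least $R_0JD$ from $x_0$, which proves the last claim of the theorem.

**One obstacle.** Define *gate $j$* as the set where $0\le z-(j-\frac12)D\le1$ and $\|y\|\le10$.

**Lemma 7.** *Let $J<j\le2J$. From any point of gate $j$, the chain reaches $\|\nabla F\|\le\bar\epsilon/(4K)$ before $z$ exceeds $jD+1$, with probability at least $p=c\,\kappa^k\bar\epsilon^{\,3k\beta}$.*

*Proof.* See Appendix E. ∎

**All obstacles.** Outside a negligible event, up to time $T$, we have $\|y_t\|\le10$ and all steps have norm at most $1$. To see this, note that while $\|y_t\|\le10$ and $U_t\le q$, a step has norm at most $2hq(K+10)\le1$. Suppose $t$ is the first time with $\|y_t\|>10$, and let $a<t$ be the last time with $\|y_a\|\le5$. On $[a,t)$ we have $\|y\|>3$, so $\nabla_yF=y$. Apply Lemma 3, with $b=(K+10)/\sqrt h$, to the noise terms weighted by $(1-h)^{t-1-i}$, simultaneously for all $a<t\le T$. It gives $\|y_t\|\le5+q\sqrt h\,(K+10)\le6$, a contradiction.

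So the chain cannot reach gate $2J+1$ without visiting every earlier gate. By Lemma 7 and the strong Markov property, it gets there by time $\tau_0$ with probability at most $(1-p)^J$ plus a negligible term. By (7),

$$Jp\ge c\,\frac{\rho^2\Delta}{\gamma^3}\,\kappa^k\bar\epsilon^{\,\theta}\ge\log\frac2\delta .$$

Together with Lemma 2, this shows that with probability at least $1-\delta$ the output is an $\epsilon$-stationary point before the end of the slope. ∎

**Remark 1 (exact gradients).** Fix $l,\rho,\Delta$. In this construction take $J=1$, let $D$ be a large multiple of $\log(1/\epsilon)$, and let $\gamma=cD^{-1/3}$. Start exact gradient descent on $f$, with step size at most $1/l$, anywhere in the unit ball. It reaches the obstacle with $\|y\|\le e^{-D/2}$. It then needs rescaled time $ht=O(\log(1/\epsilon))$ to bring $|\partial_zF|$ below half the threshold. During this time $\|y\|$ grows by a factor of at most $e^{ht}$. Its first $\epsilon$-stationary iterate therefore has $\lambda_k\le-c\,(\log(1/\epsilon))^{-1/3}$. Random initialization in the unit ball cannot replace the estimation error.

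## VI. Conclusion

The error of the Gaussian gradient estimator keeps the iterates from coming to rest near saddle points. As a result, the ordinary first-order stopping rule certifies $\lambda_k\ge-\widetilde O(\epsilon^{2k/(5k+6)})$, and this exponent is optimal for every $k$. The proof uses the rotation invariance of the sampled directions. It would be interesting to know what remains true for Rademacher or sparse directions, and for methods with momentum.

## Appendix A: Proof of Lemma 3

We use Burkholder's inequality [16]: for Hilbert-space martingale differences and $p\ge2$,

$$\Big\|\sum Y_t\Big\|_{L^p}\le(p-1)\Big\|\big(\textstyle\sum\|Y_t\|^2\big)^{1/2}\Big\|_{L^p}.$$

Fix $B=2^jb$, and keep $Y_t$ only while $\sum_{i\le t}a_i^2\le B^2$. The retained terms are martingale differences whose square function is at most $B\max_tU_t$. With $p=\chi$, their sum has $L^p$ norm at most

$$pBN^{1/p}\|U\|_{L^p}\le C\chi^2\sqrt{1+d/m}\,B .$$

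It therefore exceeds $qB/2$ with probability at most $e^{-\chi}$. Take a union bound over $0\le j\le2\chi^2$, and use the least $j$ with $A\le2^jb$. ∎

## Appendix B: Proof of Lemma 4

Assume (10) and $U_t\le q$ for all $t$. Put

$$e_t=h_t-Hw_t,\qquad W=V+\eta N\alpha,\qquad\mathcal E=\eta\sum_{t<N}\omega^{-2t}\|h_t\|^2 .$$

By (8), $\omega^{-t}\|e_t\|\le\rho RV+\alpha\le W/(\eta N)$. Hence $\eta\sum\omega^{-2t}\|e_t\|^2\le lW^2$ and $\alpha\le lW$.

We first bound $\mathcal E$. Let $Q_t=\frac12w_t^\top Hw_t$. We have $(Hw_t)^\top h_t\ge\frac12\|h_t\|^2-\frac12\|e_t\|^2$. By (5), also $\frac l2\|w_{t+1}-w_t\|^2\le\frac\eta4\|h_t\|^2+l\|p_t\|^2$. Expanding $Q_{t+1}$ gives

$$\frac\eta4\|h_t\|^2\le Q_t-Q_{t+1}+\frac\eta2\|e_t\|^2+l\|w_t\|\|p_t\|+l\|p_t\|^2-\eta(Hw_t)^\top\xi_t .$$

Multiply by $\omega^{-2t}$ and sum. Since $\omega^{-2t}|Q_t|\le lV^2/2$ and $N(\omega^2-1)\le33\chi$, the terms in $Q$ contribute at most $C\chi lV^2$. The terms in $e_t$ and $p_t$ contribute at most $3lW^2$.

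For the last term, use Lemma 3 with $a_t=\omega^{-2t}\|Hw_t\|\|h_t\|$ and $b=\alpha^2$. Its range condition follows from (10), because $\omega^{-t}\|h_t\|\le2lV+\alpha$. This term contributes at most

$$\eta q\max\big\{lV\sqrt{\mathcal E/\eta},\ \alpha^2\big\}\le\mathcal E/8+2lW^2 .$$

Therefore $\mathcal E\le C\chi lW^2$.

Now $w_{t+1}-Mw_t-p_t=-\eta e_t-\eta\xi_t$. The first part satisfies

$$\Big\|\eta\sum B_te_t\Big\|\le21\chi^{-4}V+\eta N\alpha .$$

For the second, Lemma 3 with $b=\alpha$ and (5) give

$$\Big\|\eta\sum B_t\xi_t\Big\|\le\eta q\max\big\{\sqrt{\mathcal E/\eta},\ \alpha\big\}\le C\chi^{-9/2}W .$$

Adding the two bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 5

Here and in Appendix D, $\mathbf e_i$ are orthonormal eigenvectors of $H$ for the eigenvalues $\lambda_i(H)$. For $x,x'$ within distance $R$ of $\tilde x$,

$$\|\nabla f(x)-\nabla f(x')-H(x-x')\|\le\rho R\|x-x'\|.\tag{11}$$

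Let $N=\lceil10\chi/(\eta\Lambda)\rceil$ and $\mu=\Lambda$. Then $\|M\|\le\omega$ and $\omega^N\ge e^{5\chi}$.

**Claim.** *Consider (9) with $p_t=0$ and a fixed $w_0$. Suppose $a=|\mathbf e_1^\top w_0|$ satisfies $a\ge e^{-3\chi}R$ and $\|w_0\|\le\chi^2a$. Let $\alpha=3\chi^{-2}\Lambda a$. The event that the first condition in (10) holds and $\max_{t\le N}\|w_t\|\le2R+\|w_0\|$ is negligible.*

On this event the second condition in (10) also holds. For each $t\le N$, apply Lemma 4 with $B_j=\omega^{-t}M^{t-1-j}$ for $j<t$ and $B_j=0$ otherwise. Outside a negligible event,

$$\omega^{-t}\|w_t-M^tw_0\|\le C\chi^{-4}V+66a/\chi\qquad(t\le N).$$

This gives $V\le2\chi^2a$, and then $\omega^{-N}|\mathbf e_1^\top w_N|\ge a/2$. So $\|w_N\|\ge e^{5\chi}a/2>2R+\|w_0\|$, which proves the claim.

Let $\mathcal L$ be the event in the lemma, and let $\varphi\in[0,\pi/2]$ be the angle between $g_0$ and the line through $\mathbf e_1$.

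**Case $\sin\varphi\le\chi^{-2}$.** Take

$$w_0=-\frac{\mathbf e_1^\top g_0}\Lambda\,\mathbf e_1,\qquad w_t=x_t-\tilde x+w_0,\qquad h_t=g_t .$$

Then $\|g_0\|\le2\Lambda a$, so $a\ge\epsilon/(8l)\ge e^{-3\chi}R$. On $\mathcal L$, (11) gives

$$\|h_t-Hw_t\|\le\chi^{-2}\|g_0\|+\rho R(a+\|w_t\|)\le\alpha+\rho R\|w_t\| .$$

The claim shows that $\mathcal L$ is negligible.

**Case $\sin\varphi>\chi^{-2}$.** Form a second chain $x'$ by replacing $Z=\mathbf e_1^\top\zeta_0$ with an independent copy $Z'$ and keeping all other randomness. Let $\mathcal L'$ be its event. The two events are conditionally independent with equal conditional probabilities, so $\mathbb P(\mathcal L)^2\le\mathbb P(\mathcal L\cap\mathcal L')$.

Take $w_t=x_{t+1}-x'_{t+1}$ and $h_t=g_{t+1}-g'_{t+1}$. By (4), these satisfy (9) with time shifted by one. Also $w_0=\eta\sqrt{s_0/m}\,(Z'-Z)\,\Sigma(g_0)\mathbf e_1$, so

$$a=\eta\sqrt{s_0/m}\;|Z-Z'|\,\|g_0\|\sin^2\varphi,\qquad\|w_0\|=a/\sin\varphi\le\chi^2a .$$

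Outside a negligible event, both $\sqrt{s_0}$ and $|Z-Z'|$ exceed $e^{-\chi}$, and then $a\ge e^{-3\chi}R$. Condition on the first step of both chains. By (11) and the claim, $\mathcal L\cap\mathcal L'$ is negligible, and hence so is $\mathcal L$. ∎

## Appendix D: Proof of Lemma 6

We freeze the chain at $\tau$ by setting $\bar x_t=x_{\min(t,\tau)}$ and $\bar g_t=g_t\mathbf 1_{t<\tau}$. Then

$$\bar x_{t+1}=\bar x_t-\eta\bar g_t-\eta\,\Xi_t(\bar g_t),\qquad\|\bar g_t-\nabla f(\bar x_t)\|\le\epsilon .$$

On $\mathcal A$ we have $\bar g_n=0$. Let $P_-$ project onto the eigenvectors of $H$ with eigenvalue at most $-1/S$, and let $P_+=I-P_-$. For $i\le k$, put $\Lambda_i=-\lambda_i(H)\ge\gamma/2$ and $\omega_i=1+\eta\Lambda_i$. These $\mathbf e_i$ lie in the range of $P_-$.

**Step 1: a boundary value estimate.** Consider (9) with $N=n$, $\mu=0$ and $\alpha=2\epsilon$. Put $W=\|w_0\|+\sum\|p_t\|$. We claim that, outside a negligible event, (10) and $h_n=0$ imply

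$$\Big\|P_-w_t+\sum_{j=t}^{n-1}M^{t-1-j}P_-p_j\Big\|\le C(\chi^{-4}W+S\epsilon)\qquad(t\le n).\tag{12}$$

Write $\varepsilon_j=w_{j+1}-Mw_j-p_j$. Solve one component forward and the other backward:

$$P_+w_t=M^tP_+w_0+\sum_{j<t}M^{t-1-j}P_+(p_j+\varepsilon_j),$$

$$P_-w_t=M^{t-n}P_-w_n-\sum_{j\ge t}M^{t-1-j}P_-(p_j+\varepsilon_j).$$

All matrices here have norm at most $(1+1/n)^n<3$. By Lemma 4, each sum over the $\varepsilon_j$ has norm at most $C(\chi^{-4}V+S\epsilon)$. Since $h_n=0$, the same bound holds for

$$\|P_-w_n\|\le S\|Hw_n\|\le S(\rho RV+2\epsilon).$$

The two formulas give $V\le C(W+\chi^{-4}V+S\epsilon)$, so $V\le C(W+S\epsilon)$. Substituting this into the second formula proves (12).

**Step 2: the shape of a trajectory that stops.** We may assume that some $\epsilon$-stationary point $x^*$ lies within $R$ of $\tilde x$, since otherwise $\mathcal A$ is empty. Fix one, and take $w_t=\bar x_t-x^*$, $h_t=\bar g_t$ and $p_t=0$. On $\mathcal A$, (10) follows from (11). So (12) and (8) give $\|P_-w_t\|\le C\chi^{-4}R$. Using (10) again,

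$$|\mathbf e_i^\top\bar g_t|\le C\Lambda_i\chi^{-4}R\qquad(i\le k,\ t<n).\tag{13}$$

Next, Hölder's inequality and $\mathbb Es^2\le3$ give $\mathbb E\sqrt s\ge1/2$. The second condition in $\mathcal A$ gives $\eta\sum_t\omega_i^{-t-1}\|\bar g_t\|\ge e^{-2}R_1$. On $\mathcal A$ we also have $\|\bar g_t\|\le3lR$, so $\eta^2\sum\|\bar g_t\|^2\le3\eta lR^2$. By Lemma 3 with $b=\epsilon$, outside a negligible event,

$$\Big|\eta\sum_{t<n}\omega_i^{-t-1}\big(\sqrt{s_t}-\mathbb E\sqrt s\big)\|\bar g_t\|\Big|\le2\chi^{-5}R .$$

Consequently,

$$\eta\sum_{t<n}\omega_i^{-t-1}\sqrt{s_t}\,\|\bar g_t\|\ge cR/\chi\qquad(i\le k).\tag{14}$$

Let $\mathcal A_*$ be the part of $\mathcal A$ on which (13), (14) and $\max_{t<n}s_t\le\chi$ hold. We have shown that $\mathcal A\setminus\mathcal A_*$ is negligible.

**Step 3: two shifted trajectories cannot both stop.** Let $E=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$, and fix $\vartheta\in E$ with $r\le\|\vartheta\|\le\chi$. Let $x'$ be the trajectory from $\tilde x$ driven by $(s_t,\zeta_t+\vartheta/\sqrt n)$. Let $\mathcal A_*^\vartheta$ be the event that this shifted sequence belongs to $\mathcal A_*$. We show that $\mathcal A_*\cap\mathcal A_*^\vartheta$ is negligible, uniformly in $\vartheta$.

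Freeze each trajectory at its own entrance time. Both are adapted to $\mathcal F_t$, because $\vartheta$ is fixed. Then (9) holds with $w_0=0$ and

$$w_t=\bar x_t-\bar x_t',\qquad h_t=\bar g_t-\bar g_t',\qquad\xi_t=\Xi_t(\bar g_t)-\Xi_t(\bar g_t'),\qquad p_t=\eta\sqrt{\frac{s_t}{mn}}\;\Sigma(\bar g_t')\vartheta .$$

Put $G=R\|\vartheta\|/\sqrt{mn}$. On $\mathcal A_*\cap\mathcal A_*^\vartheta$ we have $W\le\sqrt\chi\,G\le R$ and $h_n=0$, and (10) follows from (11). The definition of $r$ gives $S\epsilon\le\chi^{-2}G$. So, outside a negligible event, (12) at $t=0$ yields

$$\Big|\sum_{t<n}\omega_i^{-t-1}\mathbf e_i^\top p_t\Big|\le C\chi^{-2}G\qquad(i\le k).\tag{15}$$

Choose $i$ with $|\mathbf e_i^\top\vartheta|\ge\|\vartheta\|/\sqrt k$. For every vector $g$,

$$\big|\mathbf e_i^\top\Sigma(g)\vartheta-\|g\|\,\mathbf e_i^\top\vartheta\big|\le|\mathbf e_i^\top g|\,\|\vartheta\| .$$

Apply (13) and (14) to $x'$, and use $\eta\sum_{t\ge0}\omega_i^{-t-1}=1/\Lambda_i$. The left side of (15) is then at least $(c\chi^{-1}-C\chi^{-7/2})G$. This contradicts (15), since $\chi$ is large.

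**Step 4: averaging over the shift.** Let $Z$ be the projection of $n^{-1/2}\sum_{t<n}\zeta_t$ onto $E$. It is a standard Gaussian on $E$, independent of the $s_t$ and of the vectors $\zeta_t-Z/\sqrt n$. Replacing $Z$ by an independent copy $Z'$ amounts to the shift $\vartheta=Z'-Z$.

Given the original sequence, $\vartheta$ has density at most $(2\pi)^{-k/2}$. In particular, $\|\vartheta\|<r$ has conditional probability at most $r^k$. By conditional independence and Jensen's inequality,

$$\mathbb P(\mathcal A_*)^2\le\mathbb P\big(\mathcal A_*\cap\mathcal A_*^{Z'-Z}\big)\le r^k\,\mathbb P(\mathcal A_*)+\int_{r\le\|\vartheta\|\le\chi}\mathbb P(\mathcal A_*\cap\mathcal A_*^\vartheta)\,d\vartheta+\mathbb P(\|Z'-Z\|>\chi).$$

The last two terms have a negligible sum $\nu$. Solving the quadratic inequality gives $\mathbb P(\mathcal A_*)\le r^k+\sqrt\nu$. ∎

## Appendix E: Proof of Lemma 7

Translate $z$ so that the saddle of obstacle $j$ is at the origin. By Lemma 1, the coordinates $X=(z,y)$ form a Markov chain

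$$X_{t+1}=X_t-\frac hm\sum_{i=1}^mu_{t,i}u_{t,i}^\top\nabla F(X_t),\qquad u_{t,i}\sim\mathcal N(0,I_{k+1}).$$

A step has conditional mean $-h\nabla F$ and covariance at most $2h\sigma^2\|\nabla F\|^2I$.

Let $\bar X_t$ be exact gradient descent with step $h$, started on the axis $y=0$. It stays on this axis. If $\|X_0-\bar X_0\|=O(\sigma)$, then Doob's and Gronwall's inequalities give, for each fixed $s$,

$$\mathbb E\max_{t\le s/h}\|X_t-\bar X_t\|^2=O(\sigma^2).\tag{16}$$

We follow the chain through four stages and multiply their conditional probabilities.

**Stage 1: recentering.** For $-D+100\le z\le-100$, the function equals $-z+\frac12\|y\|^2$ plus a constant. For the chain of this simpler function,

$$\mathbb E\|y_{t+1}\|^2\le(1-h)\,\mathbb E\|y_t\|^2+2kh\sigma^2,$$

so $\mathbb E\|y_t\|^2\le100e^{-ht}+2k\sigma^2$. Also $z_t-z_0-ht$ is a martingale with variance $O(\sigma^2ht)$.

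Run $\lceil(D/2-104)/h\rceil$ steps. Then $e^{-ht}\le\sigma^2$, and $\sigma^2D$ is small. With probability at least $1/2$, the chain stays in this region and ends with $z\in[-106,-101]$ and $\|y\|\le C\sigma$.

**Stage 2: reaching the quadratic region.** On the ball of radius $1/(2\Theta)$ about the origin, $F$ equals

$$Q(z,y)=\tfrac\Theta2z^2-\tfrac12\|y\|^2$$

plus a constant. The gradient flow on the axis, started in $[-106,-101]$, increases toward $0$ without reaching it. Exact gradient descent follows it with error $O(h)$ over a fixed time. By (16), after a fixed time and with probability at least $1/2$, the chain has $c\le|z|\le1/(10\Theta)$ and $\|y\|\le C_1\sigma|z|$ for a constant $C_1$, and has stayed in $z<1$.

**Stage 3: staying close to the axis.** The chain for $Q$ is linear, so it commutes with scaling. A *round* consists of $N=\lceil1/h\rceil$ steps from a point with $\|y\|\le b\sigma|z|$, where $b$ is $1$ or $C_1$. Normalize to $|z|=1$. Call the round *successful* if its path stays in the ball of radius $2$ and its endpoint satisfies

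$$|z'|\le\omega:=2e^{-\Theta},\qquad\|y'\|\le\sigma|z'| .$$

As $h\to0$, (16) shows that the path condition holds with probability tending to $1$, and that $|z'|\to e^{-\Theta}$ in probability.

The vector $y'-(1+h)^Ny$ is a weighted sum of noise terms. Replace $\nabla Q(X_t)$ by $\nabla Q(\bar X_t)$ in these terms. By (16), this changes the sum by $O(\sigma^2)$ in $L^2$. After division by $\sigma$, the new sum is

$$\pm\sqrt{\frac hm}\sum_{t<N}\sum_{i\le m}(1+h)^{N-1-t}\,\Theta(1-h\Theta)^t\;u_{t,i}^{(z)}u_{t,i}^{(y)} .$$

The products $u^{(z)}u^{(y)}$ are independent and centered, with covariance $I_k$. By Lyapunov's central limit theorem, the sum converges to $\mathcal N(0,\nu I_k)$, uniformly in $m$, where

$$\nu=\int_0^1e^{2(1-s)}\Theta^2e^{-2\Theta s}\,ds\in[\Theta,4\Theta].$$

The limiting success probability is therefore at least the mass that $\mathcal N(ey/\sigma,\nu I_k)$ gives to the ball of radius $e^{-\Theta}/2$. For $b=C_1$ this is bounded below by a positive constant. For $b=1$ it is at least $c_k\Theta^{-k/2}e^{-k\Theta}$, where $c_k$ depends only on $k$.

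Fix $\Theta\ge12/\beta$ so large that half of the last quantity exceeds $\omega^{k(1+\beta)}$. Then take $c_\theta$, and hence $h$, small enough that a round with $b=1$ succeeds with probability at least $\omega^{k(1+\beta)}$.

Put $z_*=\kappa\bar\epsilon^{\,\beta}<1$, and run $\lceil\log z_*/\log\omega\rceil$ rounds. Only the first needs $b=C_1$. Since $z_*\ge\bar\epsilon^{\,2}$, all rounds succeed with probability at least

$$c\,z_*^{k(1+\beta)}\ge c\,\kappa^k\bar\epsilon^{\,3k\beta}.$$

In that case the chain stays where $F$ is quadratic. It ends with $|z|\le\min\{z_*,1/(10\Theta)\}$ and $\|y\|\le\sigma|z|$.

**Stage 4: coming to rest.** Restart time at this point. For the chain of $Q$ and small $h$,

$$\mathbb E[z_{t+1}^2\mid X_t]\le(1-h\Theta)z_t^2+2h\sigma^2\|y_t\|^2,$$

$$\mathbb E[\|y_{t+1}\|^2\mid X_t]\le(1+3h)\|y_t\|^2+2kh\sigma^2\Theta^2z_t^2 .$$

So $\mathbb E[\|y_t\|^2+2k\Theta\sigma^2z_t^2]$ grows by a factor of at most $1+4h$ per step. Its initial value is at most $C\sigma^2z_*^2=C\bar\epsilon^{\,2+2\beta}$.

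Let $t_*=\lceil\beta\log(1/\bar\epsilon)/(4h)\rceil$. Then $\mathbb E\|y_t\|^2\le C\bar\epsilon^{\,2+\beta}$ for $t\le t_*$. Since $\Theta\beta/4\ge3$, the first inequality gives $\mathbb Ez_{t_*}^2\le C\bar\epsilon^{\,2+\beta}$ as well. By Markov's inequality, $\|\nabla Q(X_{t_*})\|\le\bar\epsilon/(4K)$ with probability at least $3/4$.

It remains to check that the chain stays where $F$ is quadratic. The same two inequalities show that $\|X_t\|^2-4h\sum_{i<t}\|y_i\|^2$ is a supermartingale. By optional stopping, the probability of leaving the ball of radius $1/(2\Theta)$ by time $t_*$ is at most

$$4\Theta^2\big(\|X_0\|^2+Cht_*\bar\epsilon^{\,2+\beta}\big)\le1/4 .$$

So Stage 4 succeeds with probability at least $1/2$. Multiplying the four bounds proves the lemma. ∎
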